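\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled]{algorithm2e}
\usepackage[bookmarks=false]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\prox}{{\rm prox}}
\newcommand{\dom}{{\rm dom}\,}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\dotp}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{An elementary proof of the $O(k^{-1/4})$ rate of the proximal stochastic subgradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence rate, due to Davis and Drusvyatskiy, of the proximal stochastic subgradient method on weakly convex problems. The proof adds two optimality conditions along a line segment and completes a square. It needs neither the subdifferential sum rule nor the theory of proximal operators. We also show by an example that one numerical constant in the original statement is too small.
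\end{abstract}

\section{Introduction}
This note concerns the problem
\begin{equation}\label{eqn:problem}
\min_x~\varphi(x):=g(x)+r(x),
\end{equation}
where $r\colon\R^d\to\R\cup\{\infty\}$ is proper, closed and convex, and $g\colon\R^d\to\R$ is $\rho$-weakly convex, that is, $g+\frac{\rho}{2}\|\cdot\|^2$ is convex. We write $\min\varphi$ for the infimum and suppose it is finite, since otherwise the bounds below are vacuous. Given a stochastic subgradient $v_t$ of $g$ at $x_t$, the proximal stochastic subgradient method moves to
\[
x_{t+1}=\prox_{\alpha_t r}(x_t-\alpha_t v_t)=\argmin_y\left\{\dotp{v_t,y}+r(y)+\tfrac{1}{2\alpha_t}\|y-x_t\|^2\right\}.
\]
Its progress is measured through the {\em Moreau envelope}
\[
\varphi_\lambda(x):=\min_y\left\{\varphi(y)+\tfrac{1}{2\lambda}\|y-x\|^2\right\}.
\]
For $0<\lambda<\rho^{-1}$, this minimum is attained at a unique point $\prox_{\lambda\varphi}(x)$, and the envelope is differentiable with
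\begin{equation}\label{eqn:grad}
\nabla\varphi_\lambda(x)=\lambda^{-1}(x-\prox_{\lambda\varphi}(x));
\end{equation}
see \cite{moreau} or \cite[Lemma 2.2]{DD19}. We use \eqref{eqn:grad} only to express the distance to the proximal point as the norm of a gradient.

The main theorem of Davis and Drusvyatskiy \cite[Theorem 2.5]{DD18} bounds this gradient at a random iterate $x_{t^*}$. Suppose $g$ is $L$-Lipschitz and the stochastic subgradients have second moment at most $L^2$. Then for all $\hat\rho\in(\rho,2\rho]$ and all stepsizes $\alpha_t\in(0,\hat\rho^{-1}]$,
\begin{equation}\label{eqn:main}
\EE\|\nabla\varphi_{1/\hat\rho}(x_{t^*})\|^2\le\frac{\hat\rho}{\hat\rho-\rho}\cdot\frac{(\varphi_{1/\hat\rho}(x_0)-\min\varphi)+2\hat\rho L^2\sum_{t=0}^T\alpha_t^2}{\sum_{t=0}^T\alpha_t}.
\end{equation}
We have corrected one constant. The preprint \cite{DD18} prints $\hat\rho L^2$ in place of $2\hat\rho L^2$, because its Lemma 2.4 bounds the mean squared difference of a stochastic subgradient and a subgradient by $2L^2$ instead of $4L^2$. {\em The statement as printed is false}, as we show in Section~\ref{sec:constant}. The correction is not ours. The bound \eqref{eqn:main} is what the original argument yields, and the same constant appears in \cite[Theorem 3.3]{PK}, which follows the journal version \cite[Section 3.2]{DD19}.

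That argument compares $x_{t+1}$ with $\hat x_t=\prox_{\varphi/\hat\rho}(x_t)$ in three stages. First, the exact sum rule $\partial(g+r)=\partial g+\partial r$, a consequence of the separation theorem, supplies matching subgradients of $g$ and $r$ at $\hat x_t$. Second, a lemma uses them to construct an auxiliary point that $\prox_{\alpha_t r}$ maps to $\hat x_t$. Third, nonexpansiveness of $\prox_{\alpha_t r}$ reduces the comparison to a computation with subgradients of $g$.

In this note, we remove all three stages. The sum rule serves to replace the directional derivative $g'(\hat x_t;\cdot)$ by a linear function. We observe that linearity is unnecessary. It suffices that this function be Lipschitz and positively homogeneous, which it already is. We may therefore test the optimality of each of $\hat x_t$ and $x_{t+1}$ against the other and add the two inequalities, so that $r$ cancels. Completing a square then gives \eqref{eqn:main} in the whole range of parameters. No subgradient appears other than those the oracle provides, and as a result the Lipschitz assumption on $g$ turns out to be redundant.

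The potential $\varphi_{1/\hat\rho}$, the comparison point $\hat x_t$, the form of the one-step estimate, and the final summation are all from \cite{DD18}. Adding two variational inequalities is the classical way to prove stability of their solutions \cite{LS}, nonexpansiveness of proximal maps \cite{moreau} being one instance. Our contribution is the direct proof of the one-step estimate, together with the example.

The other analyses we know start from the three-point inequality and prove different bounds. The model-based arguments of \cite[Section 4]{DD19} and \cite{DDM} cover many more algorithms, but to first order in $\alpha_t$ they obtain half of the descent needed for \eqref{eqn:main}; see \cite[Lemma 3.5]{SGT} for a recent version. Zhang and He \cite[Theorem 3.1]{ZH} obtain a better coefficient of $L^2$, but they require $r\ge0$ and nonincreasing stepsizes, and their bound has an additional term $\hat\rho\alpha_0r(x_0)$. More general growth conditions on the subgradients are treated in \cite{ZZZ}.

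The paper is organized as follows. Section~\ref{sec:main} opens with the assumptions and two elementary inequalities, and Section~\ref{sec:prox} proves \eqref{eqn:main}. Nothing after that is needed for the main theorem. Sections~\ref{sec:proj} and~\ref{sec:smooth} recover the projected and smooth results of \cite{DD18} from the same computation, and Section~\ref{sec:constant} contains the example.

\section{Convergence guarantees}\label{sec:main}
We adopt the oracle model of \cite{DD18}, over a probability space $(\Omega,\mathcal F,P)$.
\begin{enumerate}
\item[(A1)] The samples $\xi_0,\xi_1,\ldots$ are independent with law $P$.
\item[(A2)] A measurable map $G$ satisfies $\EE_\xi[G(x,\xi)]\in\partial g(x)$ for every $x\in\dom r$.
\item[(A3)] For some $L\ge0$, we have $\EE_\xi\|G(x,\xi)\|^2\le L^2$ for every $x\in\dom r$.
\end{enumerate}
For a $\rho$-weakly convex function, the inclusion $\zeta\in\partial g(x)$ means that
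\begin{equation}\label{eqn:subgrad}
x\ \text{ minimizes the convex function }\ g-\dotp{\zeta,\cdot}+\tfrac{\rho}{2}\|\cdot-x\|^2.
\end{equation}

\begin{algorithm}[H]
\KwData{$x_0\in\dom r$ and stepsizes $\alpha_0,\ldots,\alpha_T>0$}
For $t=0,\ldots,T$, draw $\xi_t$ and set $x_{t+1}=\prox_{\alpha_t r}(x_t-\alpha_tG(x_t,\xi_t))$.\\
Independently draw $t^*\in\{0,\ldots,T\}$ with $\mathbb P(t^*=t)$ proportional to $\alpha_t$.\\
{\bf Return} $x_{t^*}$
\caption{Proximal stochastic subgradient method}\label{alg}
\end{algorithm}
\medskip

Write $f'(z;u):=\lim_{\tau\downarrow0}\tau^{-1}(f(z+\tau u)-f(z))$ for the directional derivative. It exists and is finite for $g$, which differs from a finite convex function by a quadratic. We need two inequalities. First, if $z$ minimizes $f+r$, with $f$ directionally differentiable, then
\begin{equation}\label{eqn:opt}
r(z)-r(y)\le f'(z;y-z)\qquad\text{for all }y\in\dom r.
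\end{equation}
Indeed, minimality and convexity of $r$ give $0\le f(z+\tau(y-z))-f(z)+\tau(r(y)-r(z))$ for $\tau\in(0,1]$. Second, the convex function in \eqref{eqn:subgrad} has nonpositive slope at any point $y$ in the direction of its minimizer $x$. Written out, this is a one-sided form of hypomonotonicity:
\begin{equation}\label{eqn:slope}
g'(y;x-y)-\dotp{\zeta,x-y}\le\rho\|x-y\|^2\qquad\text{for all }\zeta\in\partial g(x).
\end{equation}

\subsection{Proximal stochastic subgradient method}\label{sec:prox}
Assume (A1)--(A3) and, as in \cite{DD18}, that $g$ is $L$-Lipschitz. We study one step from a fixed point $x\in\dom r$, and set
\[
v:=G(x,\xi),\qquad x^+:=\prox_{\alpha r}(x-\alpha v),\qquad\hat x:=\prox_{\varphi/\hat\rho}(x).
\]

\begin{lem}\label{lem:step}
If $\hat\rho\in(\rho,2\rho]$ and $\alpha\in(0,\hat\rho^{-1}]$, then
\[
\EE_\xi\|x^+-\hat x\|^2\le\big(1-2\alpha(\hat\rho-\rho)\big)\|x-\hat x\|^2+4\alpha^2L^2.
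\]
\end{lem}
\begin{proof}
Translate so that $\hat x=0$. Put $\delta:=1-\alpha\hat\rho\in[0,1]$ and $p(u):=g'(0;u)-\dotp{v,u}$. The function $p$ is positively homogeneous and Lipschitz with constant $M:=L+\|v\|$. Apply \eqref{eqn:opt} to each of the minimizers $\hat x$ and $x^+$, taking the other as $y$:
\begin{align}
r(0)-r(x^+)&\le g'(0;x^+)-\hat\rho\dotp{x,x^+},\notag\\
r(x^+)-r(0)&\le-\dotp{v,x^+}-\alpha^{-1}\dotp{x^+-x,x^+}.\label{eqn:xplus}
\end{align}
Adding gives $\dotp{x^+-\delta x,x^+}\le\alpha p(x^+)$. This is equivalent to the first inequality in
\begin{equation}\label{eqn:key}
\begin{aligned}
\|x^+\|^2&\le\|\delta x\|^2+2\alpha p(x^+)-\|x^+-\delta x\|^2\\
&\le\|\delta x\|^2+2\alpha p(\delta x)+2\alpha M\|x^+-\delta x\|-\|x^+-\delta x\|^2\\
&\le\delta^2\|x\|^2+2\alpha\delta\,p(x)+\alpha^2M^2.
\end{aligned}
\end{equation}
Now take expectations. We have $\EE_\xi M^2\le4L^2$ by (A3), and $\EE_\xi\,p(x)\le\rho\|x\|^2$ by (A2) and \eqref{eqn:slope}. The resulting coefficient of $\|x\|^2$ is
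\[
\delta^2+2\alpha\delta\rho=\delta+\delta\alpha(2\rho-\hat\rho)\le\delta+\alpha(2\rho-\hat\rho)=1-2\alpha(\hat\rho-\rho).\qedhere
\]
\end{proof}

\begin{thm}[Stochastic proximal subgradient method]\label{thm:main}
For any $\hat\rho\in(\rho,2\rho]$ and any stepsizes $\alpha_t\in(0,\hat\rho^{-1}]$, the output of Algorithm~\ref{alg} satisfies \eqref{eqn:main}.
\end{thm}
\begin{proof}
The definition of the envelope, Lemma~\ref{lem:step}, and \eqref{eqn:grad} give
\begin{align*}
\EE_\xi\,\varphi_{1/\hat\rho}(x^+)&\le\varphi(\hat x)+\tfrac{\hat\rho}{2}\EE_\xi\|x^+-\hat x\|^2\\
&\le\varphi_{1/\hat\rho}(x)-\alpha\tfrac{\hat\rho-\rho}{\hat\rho}\|\nabla\varphi_{1/\hat\rho}(x)\|^2+2\hat\rho L^2\alpha^2.
\end{align*}
By (A1), this applies to $x=x_t$ and $\alpha=\alpha_t$ conditionally on $\xi_0,\ldots,\xi_{t-1}$. Take total expectations, sum over $t$, and use $\varphi_{1/\hat\rho}\ge\min\varphi$ to obtain
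\[
\frac{\hat\rho-\rho}{\hat\rho}\sum_{t=0}^T\alpha_t\,\EE\|\nabla\varphi_{1/\hat\rho}(x_t)\|^2\le\varphi_{1/\hat\rho}(x_0)-\min\varphi+2\hat\rho L^2\sum_{t=0}^T\alpha_t^2.
\]
By the choice of $t^*$, this is \eqref{eqn:main}.
\end{proof}

Taking $\hat\rho=2\rho$ and a constant stepsize gives the rate in the title.

\begin{cor}[Complexity guarantee]
If $\alpha_t=\gamma/\sqrt{T+1}$ with $\gamma\in(0,\frac{1}{2\rho}]$, then
\[
\EE\|\nabla\varphi_{1/(2\rho)}(x_{t^*})\|^2\le2\cdot\frac{(\varphi_{1/(2\rho)}(x_0)-\min\varphi)+4\rho L^2\gamma^2}{\gamma\sqrt{T+1}}.
\]
\end{cor}

These results in fact hold under (A1)--(A3) alone. Lipschitz continuity of $g$ was used only in \eqref{eqn:key}, through the inequality $g'(0;x^+)-g'(0;\delta x)\le L\|x^+-\delta x\|$. For $\tau\in(0,1]$, the point $\tau x^+$ lies in $\dom r$, so the mean of the oracle there is a subgradient of norm at most $L$. Hence \eqref{eqn:subgrad} gives
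\[
g(\tau x^+)-g(\tau\delta x)\le\tau L\|x^+-\delta x\|+\tfrac{\rho}{2}\tau^2\|x^+-\delta x\|^2.
\]
Dividing by $\tau$ and letting $\tau\downarrow0$ yields the required inequality.

\subsection{Projected stochastic subgradient method}\label{sec:proj}
When $r$ is Lipschitz on its domain, we can use its Lipschitz constant in place of that of $g$. The case $K=0$ below covers indicator functions of closed convex sets, and is \cite[Theorem 2.1]{DD18}.

\begin{thm}[Lipschitz regularizers]
Assume (A1)--(A3) and that $r$ is $K$-Lipschitz on $\dom r$. Then for all $\hat\rho>\rho$ and $\alpha_t>0$, the bound \eqref{eqn:main} holds with $\frac{\hat\rho}{2}(L+K)^2$ in place of $2\hat\rho L^2$.
\end{thm}
\begin{proof}
Keep $\hat x=0$ and $p$ as before. Taking $y=x$ in \eqref{eqn:opt} gives $r(0)-r(x)\le g'(0;x)-\hat\rho\|x\|^2$. Add this to \eqref{eqn:xplus} and to $r(x)-r(x^+)\le K\|x^+-x\|$ to get
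\[
\dotp{x^+-x,x^+}\le\alpha\big(p(x)-\hat\rho\|x\|^2\big)+\alpha(K+\|v\|)\|x^+-x\|.
\]
Completing the square as in \eqref{eqn:key} and taking expectations yields
\[
\EE_\xi\|x^+\|^2\le\big(1-2\alpha(\hat\rho-\rho)\big)\|x\|^2+\alpha^2(L+K)^2.
\]
Now sum as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proximal stochastic gradient for smooth minimization}\label{sec:smooth}
For smooth $g$, only the value of $M$ changes, and we recover \cite[Corollary 2.8]{DD18}.

\begin{cor}[Finite variance]
Assume (A1) and (A2). Suppose that $\nabla g$ is $\rho$-Lipschitz and that $\EE_\xi\|G(x,\xi)-\nabla g(x)\|^2\le\sigma^2$ on $\dom r$. Then for all $\hat\rho>\rho$ and $\alpha_t\in(0,\hat\rho^{-1}]$,
\[
\EE\|\nabla\varphi_{1/\hat\rho}(x_{t^*})\|^2\le\frac{2\hat\rho}{\hat\rho-\rho}\cdot\frac{(\varphi_{1/\hat\rho}(x_0)-\min\varphi)+\frac{\hat\rho\sigma^2}{2}\sum_{t=0}^T\alpha_t^2}{\sum_{t=0}^T\alpha_t}.
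\]
\end{cor}
\begin{proof}
The function $p$ is now linear, so \eqref{eqn:key} holds with $M=\|\nabla g(0)-v\|$. Since $\EE_\xi M^2\le\rho^2\|x\|^2+\sigma^2$, we obtain
\[
\EE_\xi\|x^+\|^2\le(\delta+\alpha\rho)^2\|x\|^2+\alpha^2\sigma^2\le\big(1-\alpha(\hat\rho-\rho)\big)\|x\|^2+\alpha^2\sigma^2.
\]
Now sum as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{The coefficient of $L^2$}\label{sec:constant}
It remains to justify our departure from the constant printed in \cite[Theorem 2.5]{DD18}.

\begin{prop}
Theorem~\ref{thm:main} is false with $\hat\rho L^2$ in place of $2\hat\rho L^2$, even for $d=1$ and a deterministic oracle.
\end{prop}
\begin{proof}
Take $\rho=1$, $\hat\rho=2$ and $L=50$. Let $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-\frac12$ otherwise, and define
\[
g(x)=L|x|-H(x),\qquad r(x)=-(L-1)x.
\]
Then $g$ is $L$-Lipschitz, and $g(x)+x^2/2=L|x|+\frac12\max\{|x|-1,0\}^2$ is convex. Let the oracle return the left derivative of $g$, so that (A1)--(A3) hold. Since $\varphi(x)\ge|x|-H(x)\ge0=\varphi(0)$, we have $\varphi_{1/2}(0)=\min\varphi=0$. For $x\in[0,\frac12]$, the number $2x$ lies in $\partial\varphi(0)=[1-2L,1]$. Hence $\prox_{\varphi/2}(x)=0$ and $\nabla\varphi_{1/2}(x)=2x$ on this interval.

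Start at $x_0=0$ with $\alpha_0=1/(4L-2)$, so that $x_1=(2L-1)\alpha_0=\frac12$. Use a small stepsize $\alpha_t=\eta$ for $t\ge1$. While the iterates are positive, they satisfy $x_{t+1}=x_t-\eta(1-x_t)$. Let $T$ be the first index with $x_{T+1}\le0$. Each of these steps has length between $\eta/2$ and $\eta$, so $T\le1+1/\eta$. Multiplied by $\sum_t\alpha_t$, the bound in question reads
\[
\sum_{t=1}^T\frac{4x_t^2}{1-x_t}\,(x_t-x_{t+1})\le4L^2(\alpha_0^2+T\eta^2).
\]
The left side is a Riemann sum, and as $\eta\downarrow0$ it tends to
\[
\int_0^{1/2}\frac{4x^2}{1-x}\,dx=4\ln2-\tfrac52>0.27.
\]
The right side tends to $(50/99)^2<0.26$. The bound therefore fails for all small $\eta$.
\end{proof}

The first step of this example has $x_0=\hat x_0$ and $|x_1-\hat x_0|^2=(2L-1)^2\alpha_0^2$. Letting $L\to\infty$ shows that the constant $4$ in Lemma~\ref{lem:step} is the best possible. We do not claim that the constant $2$ in the summed bound \eqref{eqn:main} is optimal. Nor does the example decide the smaller constant printed for equal stepsizes in \cite[Corollary 2.6]{DD18}, which we neither prove nor refute.

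\end{document}
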